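\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\bn}{\mathord{\sim}}
\newcommand{\dep}[1]{\mathord{=}(#1)}
\newcommand{\TL}{\FO(\dep{\ldots},\bn)}
\newcommand{\TLthree}{\FO^3(\dep{\ldots},\bn)}
\newcommand{\LTLa}{\mathrm{TeamLTL}^a(\bn)}
\newcommand{\LTLs}{\mathrm{TeamLTL}^s(\bn)}
\newcommand{\Next}{\mathsf{X}}
\newcommand{\Fut}{\mathsf{F}}
\newcommand{\Until}{\mathbin{\mathsf{U}}}
\newcommand{\some}{\mathrm{some}}
\newcommand{\same}{\mathrm{same}}
\newcommand{\has}{\mathrm{has}}
\newcommand{\traces}{\mathrm{Traces}}
\newcommand{\Dtwo}{\mathbf{\Delta^2_0}}
\newcommand{\Dthree}{\mathbf{\Delta^3_0}}

\begin{document}

\title{A Short Proof of the Complexity of First-Order Team Logic over Hyperproperties}
\author{Claude}
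\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kontinen and Sandstr\"om proved that, over sets of traces, model checking and satisfiability for first-order team logic, for its three-variable fragment and for second-order logic are logspace-equivalent to truth in third-order arithmetic, and that countable satisfiability is equivalent to truth in second-order arithmetic. They also gave the corresponding upper bounds for asynchronous TeamLTL with Boolean negation. Their argument rests on L\"uck's classification of synchronous TeamLTL with Boolean negation. We give a short, self-contained proof of the whole theorem that does not use this classification. The main step is a translation with six clauses, which shows that over sets of traces three variables of team logic express every second-order sentence. The resulting lower bounds need neither the equal-level predicate nor any proposition symbol in the formula.
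\end{abstract}

\section{Introduction}

A formula of linear temporal logic (LTL) describes one execution trace at a time. Requirements that compare executions, such as those on information flow, are properties of sets of traces, or hyperproperties \cite{CS10}. Team semantics \cite{Vaa07} adapts LTL to this setting by evaluating a formula on a whole set of traces. The resulting logic TeamLTL has a synchronous and an asynchronous version \cite{KMVZ18}.

A set $T$ of traces can also be viewed as a relational structure $\M_T$ with domain $T\times\N$ \cite{FZ17}. Kontinen and Sandstr\"om \cite{KS21} studied first-order team logic $\TL$, its three-variable fragment $\TLthree$ and second-order logic $\SO$ on these structures. Their concluding theorem \cite[Theorem~7]{KS21} identifies the complexity of the three logics with that of third-order arithmetic, or of second-order arithmetic in the case of countable satisfiability. It also gives upper bounds for asynchronous TeamLTL with the Boolean negation~$\bn$.

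The difficult part of that theorem is the lower bound for three variables. In \cite{KS21} it is obtained by translating the synchronous logic $\LTLs$ into $\TLthree$ and applying a theorem of L\"uck \cite{Luck20}. L\"uck first simulates arithmetic by temporal formulas on the traces of a purpose-built Kripke structure. To pass to satisfiability, he then defines the team of all traces by a temporal formula and extracts the traces of the Kripke structure from it. Equivalence with third-order arithmetic has since been shown for second-order HyperLTL \cite{FRZ} and $\mathrm{HyperQPTL}^+$ \cite{RZ} as well. Those logics have an unbounded supply of variables, and the results do not by themselves cover $\TLthree$.

In this article we prove the lower bounds without temporal logic. We show that $\TLthree$ is as expressive as $\SO$ on the structures $\M_T$. The reason is that one team with variables $x,y,z$ holds infinitely many binary relations: the time coordinate of $z$ is an address, and the pairs $(x,y)$ are the contents. After this step it is enough to interpret arithmetic in the second-order theory of a bare set of the right cardinality, which is classical. Thus the lower bounds encode nothing in the labels of traces and do not have to define any particular team. One sentence serves for both satisfiability and model checking, the latter on a fixed Kripke structure with two states.

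Several ingredients are borrowed. Using the splitting disjunction to quantify inside one marked part of a team is L\"uck's technique of scopes and subteam quantifiers \cite{Luck19,Luck20}. Translations of $\SO$ into team logics were given by Kontinen and Nurmi \cite{KN11} and, through subteams of a full team, by Engstr\"om and Kontinen \cite{EK26}; in both, the number of variables grows with the sentence. Galliani \cite{Gal14} noted that constancy atoms suffice in the presence of $\bn$. Our upper bounds follow the codings of \cite{Luck20,KS21}. What we add is the three-variable translation, which we have not found in the literature, and the shorter proof that it allows. We do not reprove L\"uck's lower bound for $\LTLs$ itself.

Section~\ref{sec:embed} contains the translations between team logics and $\SO$, and Section~\ref{sec:arith} those between $\SO$ and arithmetic. In Section~\ref{sec:main} we combine them to obtain the theorem of Kontinen and Sandstr\"om. We also recover their embeddings of TeamLTL into $\TLthree$. The asynchronous embedding assumes finitely many propositions, and we show that this is necessary when teams are sets.

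\section{Preliminaries}

We use the definitions of \cite{KS21}. Fix a non-empty set $\AP=\{p_0,p_1,\ldots\}$ of propositions, finite or countably infinite. A \emph{trace} is a sequence $t\in(2^{\AP})^\omega$, and $t[n,\infty)$ is its suffix from position $n$. For a set $T$ of traces and $f\colon T\to\N$, let $T[f,\infty)=\{t[f(t),\infty)\mid t\in T\}$. A number in place of $f$ denotes a constant function, and $f'<f$ means that $f'(t)<f(t)$ for all $t\in T$.

\begin{definition}[TeamLTL with Boolean negation]
Formulas of $\LTLa$ are built from literals $p,\neg p$ by $\wedge,\vee,\bn,\Next,\Until$. A literal holds in $T$ if it holds at position $0$ of every $t\in T$. The connectives $\wedge$ and $\bn$ are Boolean conjunction and negation, and
\begin{align*}
T\models\psi\vee\theta&\iff T=T_1\cup T_2\text{ for some }T_1\models\psi\text{ and }T_2\models\theta,\\
T\models\Next\psi&\iff T[1,\infty)\models\psi,\\
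T\models\psi\Until\theta&\iff\exists f\,\bigl(T[f,\infty)\models\theta\text{ and }\forall f'<f\colon T[f',\infty)\models\psi\bigr).
\end{align*}
In $\LTLs$, the functions $f,f'$ are replaced by natural numbers.
\end{definition}
The other temporal operators are abbreviations: $\Fut\psi=(p_0\vee\neg p_0)\Until\psi$, $\mathsf{G}\psi=\bn\Fut\bn\psi$ and $\psi\mathbin{\mathsf{R}}\theta=\bn(\bn\psi\Until\bn\theta)$.

\begin{definition}[First-order team logic]
Formulas of $\TL$ are built from first-order literals and dependence atoms $\dep{\bar x,y}$ by $\wedge,\vee,\bn,\exists,\forall$. They are evaluated in a structure with domain $M$ on a team $S$, which is a set of assignments (``rows'') to the same variables. A literal holds if it holds in every row, and $\dep{\bar x,y}$ holds if rows that agree on $\bar x$ agree on $y$. The connectives are read as above. The formula $\exists x\,\psi$ holds if $\psi$ holds on $\{s[a/x]\mid s\in S,\ a\in F(s)\}$ for some choice of non-empty sets $F(s)\subseteq M$. For $\forall x\,\psi$ one takes $F(s)=M$. Sentences are evaluated on $\{\emptyset\}$.
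\end{definition}
The fragment $\TLthree$ uses only the variables $x,y,z$. The \emph{constancy atom} $\dep{x}$ says that all rows agree on $x$. A first-order formula $\alpha$ is \emph{flat}: it holds on a team iff it holds classically in every row \cite{Vaa07}. We write $\neg\alpha$ for its classical negation in negation normal form. By flatness,
\begin{equation}\label{eq:delete}
\begin{gathered}
\alpha\vee\psi\text{ holds on }S\text{ iff }\psi\text{ holds on some team obtained from }S\\
\text{by deleting some (possibly none) of the rows that satisfy }\alpha.
\end{gathered}
\end{equation}
In particular, with $\top:=(x=x)$, the formula $\top\vee\psi$ says that some subteam satisfies $\psi$.

For a non-empty set $T$ of traces, the structure $\M_T$ has domain $T\times\N$. We call $n$ the \emph{level} of the point $(t,n)$. The relations are
\begin{align*}
(t,n)\le(t',n')&\iff t=t'\text{ and }n\le n',\\
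E((t,n),(t',n'))&\iff n=n',\\
P_k((t,n))&\iff p_k\in t(n).
\end{align*}
A sentence of $\SO$ or $\TL$ holds in $T$ if it holds in $\M_T$.

Second-order arithmetic $\Delta^2_0$ extends the first-order language of $(\N,+,\times,\le,0,1)$ by quantifiers over relations. Third-order arithmetic $\Delta^3_0$ also has variables $\mathfrak a$ of each type $(n_1,\ldots,n_k)$, which range over subsets of $\mathcal P(\N^{n_1})\times\cdots\times\mathcal P(\N^{n_k})$ and occur in atoms $\mathfrak a(Y_1,\ldots,Y_k)$. The sets of true sentences are $\Dtwo$ and $\Dthree$. As usual, functions and constants stand for their graphs, and arities are written in unary.

Each translation below replaces every atom, connective and quantifier by an explicit template, in which the translation of each immediate subformula occurs once. New variables can be named by positions in the input. Hence a few counters suffice to print the output, and all the translations are computable in logarithmic space.

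\section{Embeddings between Team Logics and Second-Order Logic}\label{sec:embed}

\subsection{From Second-Order Logic to Three Variables}

\begin{theorem}\label{thm:three}
From an $\SO$-sentence $\varphi$ one can compute in logarithmic space a sentence of $\TLthree$ that is equivalent to $\varphi$ on $\M_T$ for every non-empty $T$. Its only dependence atoms are $\dep{x}$ and $\dep{y}$, and its only relation symbols are $\le$ and those of $\varphi$.
\end{theorem}

\begin{proof}
Write $M=T\times\N$. We first make all relation variables binary. Replace each $k$-ary variable $Y$ by binary variables $Y_1,\ldots,Y_k$, and each atom $Y(u_1,\ldots,u_k)$ by $\exists w\bigwedge_j Y_j(w,u_j)$ with $w$ fresh. This preserves truth, because every $A\subseteq M^k$ can be so represented: as $M$ is infinite, there is an injection $c\colon M^k\to M$, and we may take $Y_j=\{(c(\bar a),a_j)\mid\bar a\in A\}$.

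We may also assume that $\varphi$ is built with $\neg,\wedge,\exists$ and binds no variable twice. Its atoms have the form $Y(u,v)$ or $\beta(u,v)$, where $\beta(x,y)$ is one of $x=y$, $x\le y$, $E(x,y)$, $P_k(x)$; for $P_k(u)$ we take $v=u$. Number the variables of $\varphi$, of both orders, by $1,2,\ldots$, and identify each variable with its number.

\smallskip\noindent\emph{Registers.}
Let $\lambda_0(z):=(z=z)$ and $\lambda_{i+1}(z):=\exists x\,(x<z\wedge\lambda_i(x))$, where $\lambda_i(x)$ is $\lambda_i(z)$ with $x$ and $z$ interchanged throughout. The first-order formula $L_i:=\lambda_i(z)\wedge\neg\lambda_{i+1}(z)$ has length $O(i)$ and says that $z$ has level $i$. The $i$th \emph{register} of a team $S$ with variables $x,y,z$ is the binary relation
\[
S_i:=\{(s(x),s(y))\mid s\in S\text{ satisfies }L_i\}.
\]
Deleting rows that satisfy $L_i$ changes no other register, and it can turn $S_i$ into any of its subsets.

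\smallskip\noindent\emph{The translation.}
For first-order $\alpha$, put
\[
\some(\alpha):=\bn\neg\alpha,\qquad \same_x(\alpha):=\neg\alpha\vee\dep{x},\qquad \same_y(\alpha):=\neg\alpha\vee\dep{y}.
\]
The first formula says that some row satisfies $\alpha$. By \eqref{eq:delete}, the other two say that the rows satisfying $\alpha$ agree on $x$, respectively on $y$. Let
\begin{align*}
\has(\alpha,u,v):=\top\vee\bigl(&\some(\alpha)\wedge\some(L_u)\wedge\some(L_v)\\
&\wedge\same_x(\alpha\vee L_u)\wedge\same_y(\alpha\vee L_v)\bigr),
\end{align*}
and define
\begin{align*}
Y(u,v)^*&:=\has(L_Y,u,v),\\
\beta(u,v)^*&:=\has(L_0\wedge\beta(x,y),u,v),\\
(\neg\psi)^*&:=\bn\psi^*,\\
(\psi\wedge\theta)^*&:=\psi^*\wedge\theta^*,\\
(\exists Y\,\psi)^*&:=L_Y\vee\psi^*,\\
(\exists u\,\psi)^*&:=L_u\vee\bigl(\some(L_u\wedge x=y)\wedge\same_x(L_u)\wedge\same_y(L_u)\wedge\psi^*\bigr).
\end{align*}

\smallskip\noindent\emph{Correctness.}
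Let $\chi$ be a subformula of $\varphi$ and let $\sigma$ interpret its free variables. Say that $S$ \emph{stores $\sigma$ for $\chi$} if
\begin{itemize}
\item $S_Y=\sigma(Y)$ and $S_u=\{(\sigma(u),\sigma(u))\}$ for all $Y$ and $u$ free in $\chi$, and
\item $S_i=M^2$ for $i=0$ and for every variable $i$ bound in $\chi$.
\end{itemize}
We show by induction on $\chi$ that $\M_T\models_\sigma\chi\iff\M_T\models_S\chi^*$ for every such $S$.

Let $\chi$ be an atom, with $\chi^*=\has(\alpha,u,v)$. We claim that $\chi^*$ holds iff some row $s$ satisfying $\alpha$ has $s(x)=\sigma(u)$ and $s(y)=\sigma(v)$. A subteam witnessing $\chi^*$ contains a row satisfying $\alpha$. That row agrees on $x$ with an $L_u$-row and on $y$ with an $L_v$-row, so it is as required. Conversely, such a row $s$, one $L_u$-row and one $L_v$-row form a witnessing subteam, since the last two do not satisfy $\alpha$. This proves the claim. As $S_Y=\sigma(Y)$ and $S_0=M^2$, such a row exists exactly when $\chi$ is true under $\sigma$.

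The cases $\neg$ and $\wedge$ are immediate. If $\chi=\exists Y\,\psi$, then $S_Y=M^2$. Any deletion of $L_Y$-rows gives a team that stores $\sigma[A/Y]$ for $\psi$, for some $A\subseteq M^2$, and every $A$ arises in this way. Now apply \eqref{eq:delete} and the induction hypothesis. The case $\chi=\exists u\,\psi$ is the same, since the three extra conjuncts say precisely that register $u$ has been reduced to $\{(a,a)\}$ for some $a\in M$.

Every level is non-empty, so every register of the team of all assignments to $x,y,z$ equals $M^2$. This team stores the empty interpretation for $\varphi$. Hence $\varphi$ is equivalent to $\forall x\forall y\forall z\,\varphi^*$. \qed
\end{proof}

\subsection{From Team Logics to Second-Order Logic}

In the other direction one only has to write out the semantics. For first-order team logic this is well known; see \cite[Theorem~8.12]{Vaa07} and \cite{Luck18}.

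\begin{lemma}\label{lem:tl}
From a sentence of $\TL$ one can compute an equivalent $\SO$-sentence in logarithmic space.
\end{lemma}
\begin{proof}
The translation is recalled in the appendix. \qed
\end{proof}

For $\LTLa$ we must allow for the fact that two traces can merge when time advances. We therefore add to $\M_T$ the relation $\approx$, where $(t,n)\approx(t',n')$ iff $t[n,\infty)=t'[n',\infty)$.

\begin{lemma}\label{lem:ltl}
From a formula $\varphi$ of $\LTLa$ one can compute in logarithmic space an $\SO$-sentence that, for every non-empty $T$, holds in $(\M_T,\approx)$ iff $T\models\varphi$.
\end{lemma}
\begin{proof}
A set $A$ of points represents the team $[A]:=\{t[n,\infty)\mid(t,n)\in A\}$. We define a formula $\varphi^\#(A)$ expressing $[A]\models\varphi$. It treats $\wedge$ and $\bn$ as classical conjunction and negation, and
\begin{align*}
p_k^\#(A)&:=A\subseteq P_k,\qquad\quad(\neg p_k)^\#(A):=A\cap P_k=\emptyset,\\
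(\psi\vee\theta)^\#(A)&:=\exists B\exists C\,\bigl(A=B\cup C\wedge\psi^\#(B)\wedge\theta^\#(C)\bigr),\\
(\Next\psi)^\#(A)&:=\psi^\#(\mathrm{succ}[A]),\\
(\psi\Until\theta)^\#(A)&:=\exists B\exists g\,\Bigl(\mathrm{rep}(B,A)\wedge\bigl(\forall b\in B\ b\le g(b)\bigr)\wedge\theta^\#(g[B])\\
&\qquad\quad\wedge\forall h\,\bigl((\forall b\in B\ b\le h(b)<g(b))\to\psi^\#(h[B])\bigr)\Bigr).
\end{align*}
Here $\mathrm{succ}$ is the successor function of $\le$, and $\psi^\#(g[B])$ abbreviates $\exists C\,(C=g[B]\wedge\psi^\#(C))$. The formula $\mathrm{rep}(B,A)$ says that $B\subseteq A$ and that each point of $A$ is $\approx$-equivalent to exactly one point of $B$.

Correctness follows by induction. For $\vee$, a splitting of $A$ gives a splitting of $[A]$, and every splitting of $[A]$ arises from its preimages in $A$. For $\Until$, the map $(t,n)\mapsto t[n,\infty)$ is a bijection from $B$ onto $[A]$. So the restrictions of $g$ and $h$ to $B$ correspond exactly to the functions $f\colon[A]\to\N$ and $f'<f$. Finally, take for $A$ the set of $\le$-minimal points, which represents $T$. \qed
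\end{proof}

\section{Second-Order Logic and Arithmetic}\label{sec:arith}

We first recall the decision problems. A finite Kripke structure $K=(W,R,\eta,w_0)$ has a left-total transition relation $R$, an initial state $w_0$, and a finite label $\eta(w)\subseteq\AP$ for each state $w$. The set $\traces(K)$ consists of the label sequences of the infinite paths from $w_0$. \emph{Model checking} asks, given $K$ and $\varphi$, whether $\varphi$ holds in $\traces(K)$. \emph{(Countable) satisfiability} asks whether $\varphi$ holds in some non-empty (at most countable) set of traces.

The first lemma is the classical reduction of higher-order logic to second-order logic, which goes back to Hintikka \cite{Hin55}.

\begin{lemma}\label{lem:lower}
From a $\Delta^3_0$-sentence $\varphi$ one can compute in logarithmic space an $\SO$-sentence $\varphi^\circ$ of the empty vocabulary such that, for every non-empty set $M$,
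\[
M\models\varphi^\circ\iff\varphi\text{ is true and }|M|=2^{\aleph_0}.
\]
The same holds for $\Delta^2_0$ with $\aleph_0$ in place of $2^{\aleph_0}$.
\end{lemma}
\begin{proof}
Let $\mathrm{PA}$ be the conjunction of the second-order Peano axioms and the definition of $\le$. By Dedekind's theorem, its models are exactly the copies of $(\N,+,\times,\le,0,1)$. For $\varphi\in\Delta^2_0$, let $\varphi^\circ$ be $\mathrm{PA}\wedge\varphi$ with the arithmetic symbols existentially quantified.

For $\varphi\in\Delta^3_0$, the sentence $\varphi^\circ$ asserts that there are a set $N$ carrying a model of $\mathrm{PA}$ and, for each arity $n$ occurring in $\varphi$, an $(n+1)$-ary relation $\varepsilon_n$ with
\begin{equation}\label{eq:pow}
\forall Y\,\exists!u\,\forall\bar v\in N^n\,\bigl(\varepsilon_n(u,\bar v)\leftrightarrow Y(\bar v)\bigr),
\end{equation}
such that the following rewriting of $\varphi$ holds. Number quantifiers are restricted to $N$. An $n$-ary relation variable $Y$ becomes an individual variable $u_Y$, and $Y(\bar v)$ becomes $\varepsilon_n(u_Y,\bar v)$. A third-order variable $\mathfrak a$ becomes a relation variable $Z_{\mathfrak a}$, and $\mathfrak a(Y_1,\ldots,Y_k)$ becomes $Z_{\mathfrak a}(u_{Y_1},\ldots,u_{Y_k})$.

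Condition \eqref{eq:pow} says that $u\mapsto\{\bar v\in N^n\mid\varepsilon_n(u,\bar v)\}$ is a bijection from $M$ onto $\mathcal P(N^n)$. We always include it for $n=1$. Then suitable $N$ and $\varepsilon_n$ exist iff $|M|=2^{\aleph_0}$. For any choice of them, the bijections identify the range of each rewritten variable with the range of the original one, and they preserve the atoms. So the rewriting holds iff $\varphi$ is true. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
For $\SO$ over the structures $(\M_T,\approx)$, satisfiability and model checking are logspace-reducible to $\Dthree$, and countable satisfiability to $\Dtwo$.
\end{lemma}
\begin{proof}
Identify a trace $t$ with the relation $\{(j,k)\mid p_k\in t(j)\}$. Being a trace over $\AP$ is then a first-order condition. We use two codings.
\begin{itemize}
\item An arbitrary $T$ is an object $\mathfrak a$ of type $(2)$. The code of the point $(t,n)$ is the binary relation $\{(n,0)\}\cup\{(j,k+1)\mid(j,k)\in t\}$.
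\item A non-empty countable $T=\{t_0,t_1,\ldots\}$, listed with repetitions allowed, is given by the ternary relation $A=\{(i,j,k)\mid(j,k)\in t_i\}$. The code of $(t,n)$ is the Cantor pair $\langle i,n\rangle\in\N$, where $i$ is least with $t_i=t$.
\end{itemize}
In both cases each point has exactly one code. Fixed formulas with parameter $\mathfrak a$, respectively $A$, define the set of codes and recover $t$ and $n$ from a code. The definitions of $=$, $\le$, $E$ and $P_k$ are arithmetical in these data, with $k$ written as a term of length $O(\log(k+2))$. So is that of $(t,n)\approx(t',n')$, which reads $\forall j\forall k\,(t(n+j,k)\leftrightarrow t'(n'+j,k))$.

Given an $\SO$-sentence $\varphi$, substitute these definitions and let the individual variables range over codes. In the first coding the relation variables become variables of type $(2,\ldots,2)$; in the second they range over relations on $\N$. Only tuples of codes are ever tested for membership. We obtain formulas $\varphi_3(\mathfrak a)\in\Delta^3_0$ and $\varphi_2(A)\in\Delta^2_0$, each of which expresses $(\M_T,\approx)\models\varphi$.

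Now $\varphi$ is satisfiable iff some non-empty set $\mathfrak a$ of traces satisfies $\varphi_3$. It is countably satisfiable iff some list $A$ of traces satisfies $\varphi_2$. For model checking, number the states of $K$ and require in addition that $\mathfrak a$ consists of exactly those $t$ for which there is a function $\pi\colon\N\to\N$ with
\begin{gather*}
\pi(0)=w_0\ \wedge\ \forall j\bigvee_{(w,w')\in R}\bigl(\pi(j)=w\wedge\pi(j+1)=w'\bigr)\\
\wedge\ \forall j\forall k\,\Bigl(t(j,k)\leftrightarrow\bigvee_{w\in W,\ p_l\in\eta(w)}(\pi(j)=w\wedge k=l)\Bigr).
\end{gather*}
This requirement says that $\mathfrak a=\traces(K)$. \qed
\end{proof}

\section{The Complexity Classification}\label{sec:main}

Let $K_0$ be a Kripke structure with two states, labelled $\emptyset$ and $\{p_0\}$, and all four transitions. It has $2^{\aleph_0}$ traces. Items 1--3 below are \cite[Theorem~7]{KS21}.

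\begin{theorem}\label{thm:main}
Let $\mathcal L$ be $\TLthree$, $\TL$ or $\SO$, interpreted over the structures $\M_T$.
\begin{enumerate}
\item Model checking and satisfiability for $\mathcal L$ are logspace-equivalent to $\Dthree$.
\item Countable satisfiability for $\mathcal L$ is logspace-equivalent to $\Dtwo$.
\item For $\LTLa$, model checking and satisfiability are logspace-reducible to $\Dthree$, and countable satisfiability to $\Dtwo$.
\end{enumerate}
The lower bounds in 1 and 2 hold already for the vocabulary $\{\le\}$, with no dependence atoms other than constancy atoms and, for model checking, on the fixed structure $K_0$.
\end{theorem}
\begin{proof}
All upper bounds follow from Lemma~\ref{lem:upper}, after applying Lemma~\ref{lem:tl} or Lemma~\ref{lem:ltl} in the case of a team logic.

For the lower bounds, let $\varphi$ be a $\Delta^3_0$-sentence and take $\varphi^\circ$ from Lemma~\ref{lem:lower}. If $\varphi$ is true, then $\varphi^\circ$ holds in $\traces(K_0)$, because $\traces(K_0)\times\N$ has cardinality $2^{\aleph_0}$. If $\varphi$ is false, then $\varphi^\circ$ has no model. This reduces $\Dthree$ to both problems of item 1 for $\SO$. Likewise, for a $\Delta^2_0$-sentence $\varphi$, the sentence $\varphi^\circ$ holds in every non-empty countable $T$ if $\varphi$ is true, and in no $T$ otherwise. Theorem~\ref{thm:three} turns $\varphi^\circ$ into an equivalent sentence of $\TLthree$ of the stated form, which is also a sentence of $\TL$. \qed
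\end{proof}

The Kamp-type embeddings of \cite[Section~3]{KS21} were not needed above. They can instead be derived from Theorem~\ref{thm:three}.

\begin{corollary}\label{cor:kamp}
Over non-empty sets of traces, every formula of $\LTLs$ is equivalent to a sentence of $\TLthree$. If $\AP$ is finite, every formula of $\LTLa$ is equivalent to such a sentence without $E$.
\end{corollary}
\begin{proof}
The argument is given in the appendix. \qed
\end{proof}

\begin{example}
The finiteness assumption cannot be dropped. Consider the asynchronous formula $\varphi=\Next\Fut(\bn p\wedge\bn\neg p)$. For a proposition $q\neq p$, let
\[
r=\{p\}\emptyset^\omega,\qquad r'=\{p,q\}\emptyset^\omega,\qquad T=\{\emptyset r,\{p\}r\},\qquad T'=\{\emptyset r,\{p\}r'\}.
\]
Then $T\not\models\varphi$, because $T[1,\infty)$ is a singleton. On the other hand $T'\models\varphi$, as we may keep $r$ in place and advance $r'$ by one step. But $\M_T$ and $\M_{T'}$ are isomorphic once $P_q$ is omitted. So a sentence equivalent to $\varphi$ must mention $P_q$ for every $q\ne p$.
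\end{example}

The example also explains the use of $\approx$, with which item 3 of Theorem~\ref{thm:main} holds for infinite $\AP$ too. The asynchronous translation in \cite{KS21} keeps the two copies of $r$ apart, which amounts to reading teams as multisets (see \cite{GMOV22} on this distinction). Under that reading one replaces $\mathrm{rep}(B,A)$ by $B=A$ in Lemma~\ref{lem:ltl}, and neither $\approx$ nor the finiteness assumption is needed.

\section{Conclusion and Future Work}

On the structures $\M_T$, the three-variable fragment of team logic has the full power of second-order logic. Its lower bounds therefore follow from the cardinality of $T\times\N$, without any simulation of arithmetic by temporal formulas. Our argument leaves two questions untouched.
\begin{itemize}
\item Does Theorem~\ref{thm:three} hold with two variables? With one variable as the address, the registers would hold only sets.
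\item Are the upper bounds for $\LTLa$ in Theorem~\ref{thm:main} tight?
\end{itemize}

\section*{Appendix}

\begin{proof}[of Lemma~\ref{lem:tl}]
Let $\bar x=(x_1,\ldots,x_n)$ list all variables of the sentence $\varphi$, and identify teams on these variables with $n$-ary relations. For each subformula $\psi$ we define a formula $\psi^+(A)$ saying that the team $A$ satisfies $\psi$. For a literal it is $\forall\bar x\,(A(\bar x)\to\psi)$. For a dependence atom it is the defining first-order condition on pairs of tuples of $A$. The connectives $\wedge$ and $\bn$ become classical conjunction and negation, and
\begin{align*}
(\psi\vee\theta)^+(A)&:=\exists B\exists C\,\bigl(A=B\cup C\wedge\psi^+(B)\wedge\theta^+(C)\bigr),\\
(\exists x_i\,\psi)^+(A)&:=\exists B\,\bigl(\forall\bar x\,((\exists x_i\,B(\bar x))\leftrightarrow(\exists x_i\,A(\bar x)))\wedge\psi^+(B)\bigr),\\
(\forall x_i\,\psi)^+(A)&:=\exists B\,\bigl(\forall\bar x\,(B(\bar x)\leftrightarrow\exists x_i\,A(\bar x))\wedge\psi^+(B)\bigr).
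\end{align*}
These clauses restate the semantics. For $\exists$, a team $B$ is obtained from $A$ by choosing non-empty sets of new values for $x_i$ iff $A$ and $B$ have the same projection to the other variables: take $F(s)=\{a\mid s[a/x_i]\in B\}$.

Truth in team logic is local, that is, it depends only on the restriction of the team to the free variables of the formula \cite[Proposition~2.12 of the arXiv version]{Luck18}. So the sentence $\varphi$ holds on $\{\emptyset\}$ iff it holds on the team of all assignments to $\bar x$. Hence $\varphi$ is equivalent to $\exists A\,((\forall\bar x\,A(\bar x))\wedge\varphi^+(A))$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:kamp}]
By Theorem~\ref{thm:three} it suffices to find $\SO$-sentences of the required vocabularies.

If $\AP$ is finite, then $\approx$ is $\SO$-definable without $E$: we have $a\approx b$ iff some order isomorphism from $\{c\mid a\le c\}$ onto $\{c\mid b\le c\}$ preserves membership and non-membership in each $P_k$. So Lemma~\ref{lem:ltl} settles the asynchronous case.

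For the synchronous case, repeat the induction of Lemma~\ref{lem:ltl} for sets $A$ that lie within one level, a condition expressible with $E$. Only the clause for $\Until$ changes. Replace $\mathrm{rep}(B,A)$ by $B=A$, require $g[A]$ to lie within one level, and let $h$ range only over functions for which $h[A]$ is non-empty and lies within one level. If $A\neq\emptyset$, then $g$ and $h$ act on $A$ as the shifts by numbers $k$ and $k'<k$, as required. If $A=\emptyset$, no $h$ qualifies and the clause says that $\emptyset\models\theta$. This is equivalent to $\emptyset\models\psi\Until\theta$ in the synchronous semantics, as one can take $k=0$. \qed
\end{proof}

\end{document}
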